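\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathcal B}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\avg}{avg}

\title{A Lifted Linear Program for Exact Deblurring\\ of 2D Bar Codes on a Known Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider 2D matrix bar codes on a known grid and a white background, blurred by a known kernel. One round of lifting turns the usual $[0,1]$ relaxation of the deblurring problem into a linear program of polynomial size whose only feasible image is the true bar code. This holds for every bar code and every nonnegative kernel of unit mass, however wide, provided the noise is uniformly below a positive threshold which depends on the kernel but not on the size of the code. For a blur of width $\sigma$ the threshold is $e^{-\Theta(\sigma)}$ if the kernel is Gaussian and $e^{-\Theta(\sigma^2)}$ if it is band-limited, and no method can improve the order of these exponents. For images with $q$ gray levels, and a pass band $\Lambda$ whose boundary has measure zero, both our threshold and the best possible one are $q^{-1/|\Lambda|+o(1)}$. For noise which is small only in $L^1$, we show that for most bar codes the binary minimizers of the anisotropic total variation deblurring functional have an error rate bounded independently of the size of the code.
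\end{abstract}

\section{Introduction}

This article concerns the recovery of a matrix bar code, such as a QR code, from a signal in which the blur may be many times wider than the squares of the code. Choksi, van Gennip and Oberman \cite{CGO} proposed to minimize
\[
F_3(u):=\TV(u)+\lambda\|Ku-f\|_{L^1(\R^2)},\qquad \TV(u):=\int_{\R^2}|\partial_1u|+|\partial_2u|,
\]
where $f$ is the measured signal and $K$ the blurring operator. They call a functional \emph{faithful} to a bar code $z$ if $z$ is its unique minimizer when $f=Kz$. If $K$ is the identity, minimization over binary images can be convexified exactly, by allowing values in $[0,1]$ (cf.\ \cite{CEN}). This device is lost in the presence of blur, and the first open problem in \cite{CGO} asks for another way to build the binary constraint into deblurring. We give one for codes on a known grid.

We take the side of a square, or \emph{module}, as the unit of length. For $x\in\Z^2$ let $e_x$ be the characteristic function of $x+[0,1)^2$. We identify an array $(w_x)$ with the function $\sum_xw_xe_x$. The bar codes of size $N$ form the set
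\[
\B_N:=\{0,1\}^{Q_N},\qquad Q_N:=\{0,\dots,N-1\}^2,
\]
and arrays on $Q_N$ are extended by zero. No restriction is placed on the pattern. A \emph{kernel} is a function $k\ge0$ on $\R^2$ with $\int k=1$. We write
\[
Ku:=k*u,\qquad k_\sigma(y):=\sigma^{-2}k(y/\sigma),\qquad \hat k(\xi):=\int k(y)e^{-2\pi iy\cdot\xi}\,dy.
\]
Given positive integers $p$ and $R$, the \emph{pixels} are the squares $B=(j+[0,1)^2)/p$, $j\in\Z^2$, contained in $[-R,N+R]^2$. A locally integrable $f$ is a signal of $z$ with \emph{noise level} $\delta$ if $|\avg_B(f-Kz)|\le\delta$ for every pixel $B$. This holds in particular if $\|f-Kz\|_\infty\le\delta$.

We study three ways of using the knowledge that $z$ is binary.
\begin{itemize}
\item \emph{The box relaxation}:
\[
P:=\big\{u\in[0,1]^{Q_N}:\ |\avg_B(Ku-f)|\le\delta\text{ for every pixel }B\big\}.
\]
\item \emph{The lifted relaxation}:
\[
P^+:=\bigcap_{x\in Q_N}\conv\big\{u\in P:\ u_x\in\{0,1\}\big\}.
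\]
Here the binary constraint is imposed on one module at a time and then convexified. This is one round of lift-and-project \cite{BCC}. It is contained in, and hence weaker than, the first step of the constructions in \cite{SA,LS}. The set $P^+$ is described by a linear program with $O(N^4)$ variables and constraints (Section~\ref{sec:impl}).
\item \emph{The binary functional} $\overline{F_3}$, which is the restriction of $F_3$ to $\B_N$. Its minimization is not a convex problem.
\end{itemize}
The benchmark for all of them is
\[
\tau^*(k):=\tfrac12\inf\big\{\|Kz-Kz'\|_\infty:\ N\ge1,\ z,z'\in\B_N,\ z\ne z'\big\}.
\]
At any noise level above $\tau^*(k)$ two bar codes share a signal, so no method can recover all codes. We address four questions.
\begin{enumerate}
\item Is there a tractable convex problem which returns every bar code, for every kernel, at a noise level that does not deteriorate as $N$ grows?
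\item How does this noise level depend on the width of the blur, and how does it compare with $\tau^*$?
\item What is the exact trade-off between the noise level, the pass band and the number of gray levels in the image?
\item What remains true if the noise is small only in $L^1$, as is natural for $F_3$?
\end{enumerate}

Question 1 is answered by our main result, Theorem~\ref{thm:main}: \emph{for every kernel there is $\tau(k)>0$ such that, at any noise level $\delta<\tau(k)$ and for $p$ and $R$ large in terms of $k$ and $\delta$ only, $P^+=\{z\}$ for every $N$ and every $z\in\B_N$.} The lifting is needed, since $P$ can fail at arbitrarily small noise levels (Lemma~\ref{lem:box}). Under the same hypotheses $z$ can also be computed in $O(N^2)$ arithmetic operations (Theorem~\ref{thm:seq}).

Question 2 is answered in Theorem~\ref{thm:twosided} and Corollary~\ref{cor:kernels}. As $\sigma\to\infty$, both $\tau(k_\sigma)$ and $\tau^*(k_\sigma)$ are
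\[
e^{-\Theta(\sigma^2)}\ \text{ for band-limited }k,\qquad e^{-\Theta(\sigma)}\ \text{ for Gaussian }k,\qquad \Theta(\sigma^{-4})\ \text{ for the hat kernel}.
\]
The hat kernel is the one used in the experiments of \cite{CGO}. For Gaussian blur the box relaxation already fails at noise levels of order $e^{-\pi^2\sigma^2}$. Theorem~\ref{thm:gray} answers Question 3, with the exact exponent in the limit of many gray levels. Theorem~\ref{thm:L1} answers Question 4 for all but a fraction $N^{-2}$ of the bar codes.

The basis for all of this is one estimate (Theorem~\ref{thm:holder}). Order the modules row by row. If two images with values in $[0,1]$ agree before a given module and have nearby signals, then they are close at that module, whatever they do afterwards. In the box relaxation these small discrepancies can accumulate. The lifting sets each of them back to zero.

\medskip
Exact recovery results for total variation require the blur to be narrow relative to the spacing of the edges. See \cite{CG} for 1D bar codes, and Holler and Wirth \cite{HW} for anisotropic total variation with low-pass data and a sign condition on the gradient. Unlike ours, these results do not need a known grid. (For the kernel-independent claim in \cite{CGO}, see Remark~\ref{rem:CGO}.) With generic measurements the box relaxation needs about half as many measurements as unknowns \cite{DT}, and Mao \cite{Mao} studied it for partial Fourier data. A few exact Fourier coefficients can determine a binary or integer array \cite{LMT,LV}. We know of no noise tolerance in that line of work which is uniform in the size of the array. Without a bound on the noise, maximum-likelihood detection of blurred 2D binary arrays is NP-hard \cite{OR}.

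Several of our tools are borrowed. Mazo and Landau \cite{ML} proved that distinct 1D binary signals stay a positive $L^2$ distance apart under ideal low-pass filtering. Borwein and Erd\'elyi \cite{BE} found the sharp order of the corresponding bound for polynomials on an arc, and Lemma~\ref{lem:arc} is a variant of their estimate, proved by their method. In trace reconstruction their estimate was balanced against a Gaussian weight \cite{DOS,NP} and iterated over two variables \cite{KMMP}. Jensen's inequality for a half-plane ordering goes back to Helson and Lowdenslager \cite{HL}. The decoder of Theorem~\ref{thm:seq} is a decision feedback equalizer \cite{BP}, and a sequential decoder for 1D bar codes was analyzed in \cite{ISW}. Lemma~\ref{lem:count} is an entropy bound in the manner of \cite{KT}, and the union bound in Section~\ref{sec:L1} is in the manner of \cite{Forney}. To our knowledge the exactness of the lifted relaxation, the matching size-independent thresholds for uniformly bounded noise, and Theorem~\ref{thm:L1} are new.

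\section{The box relaxation}

We first show that neither the box constraint nor the total variation answers Question 1. Let $s$ be the infinite array $s_x:=(-1)^{x_1+x_2}$.

\begin{lemma}\label{lem:box}
Let $z\in\B_N$ be the checkerboard $z_x=(1-s_x)/2$, let $f=Kz$, and let $\delta>\|Ks\|_\infty$. For large $N$ the set $P$ contains an image $u$ with $\TV(u)<\TV(z)$ and with $u_x=1-z_x$ whenever $x/N\in[\frac14,\frac34]^2$.
\end{lemma}

\begin{proof}
Take a Lipschitz function $0\le\varphi\le1$ with compact support in $(0,1)^2$ which equals $1$ on $[\frac14,\frac34]^2$. Put $u_x:=z_x+s_x\varphi(x/N)$, so that $u\in[0,1]^{Q_N}$. Uniformly in $y$,
\[
|K(u-z)(y)-\varphi(y/N)Ks(y)|\le\int k(t)\min\{1,C(|t|+2)/N\}\,dt\to0\qquad\text{as }N\to\infty.
\]
Hence $u\in P$ for large $N$, and then also $u=z$ on the outermost modules. Between neighboring modules of $Q_N$ the jump of $z$ is $1$. The jump of $u$ is at most $1$, and it is smaller next to a module where $0<\varphi(x/N)<1$.
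\end{proof}

The frequencies of $s$ lie in $(\frac12,\frac12)+\Z^2$. Thus $Ks=0$ for every sufficiently wide band-limited kernel, and $\|Ks\|_\infty=O(e^{-\pi^2\sigma^2})$ for a Gaussian of standard deviation $\sigma\ge1$.

\begin{remark}\label{rem:CGO}
Theorem 6.5 of \cite{CGO} states, in our units, that $F_3$ is faithful to every bar code for every kernel once $\lambda>4$. This is not correct. Let $z=e_{(0,0)}+e_{(2,0)}$ and $u=e_{(0,0)}+e_{(1,0)}$. Then $\TV(u)=6<8=\TV(z)$, while $\|k_\sigma*(u-z)\|_1\to0$ as $\sigma\to\infty$. The proof of Lemma 6.4 there bounds $\|k*(w\operatorname{div}v)\|_1$ by $\|\operatorname{div}v\|_\infty\|k*w\|_1$, which fails for $w$ of varying sign. We do not use either statement.
\end{remark}

\section{Causal arrays}

Write $x\prec y$ if $x_2<y_2$, or if $x_2=y_2$ and $x_1<y_1$. We call a real array $w$ \emph{causal} if it has finite support, $|w_x|\le1$ for all $x$, and $w_x=0$ for $x\prec0$.

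It is convenient to allow $q\ge2$ gray levels. Let $\B_{N,q}:=\{0,\frac1{q-1},\dots,1\}^{Q_N}$, define $\tau_q^*$ like $\tau^*$ with $\B_{N,q}$ in place of $\B_N$, and put
\begin{equation}\label{eq:tau}
\tau_q(k):=\tfrac12\inf\Big\{\|Kw\|_\infty:\ w\text{ causal},\ w_0=\tfrac1{q-1}\Big\},\qquad \tau:=\tau_2.
\end{equation}
The difference of two distinct images in $\B_{N,q}$ becomes admissible in \eqref{eq:tau} after a translation and multiplication by a number in $[-1,1]$. Hence $\tau_q\le\tau_q^*$.

The \emph{pass band} $\Lambda$ of $k$ is the image of $\{\xi\in\R^2:\hat k(\xi)\hat e_0(\xi)\ne0\}$ in $\T^2=\R^2/\Z^2$. It is open and contains $0$, so $|\Lambda|>0$. We use Wiener's lemma in the following form \cite{RS}: if $\kappa\in L^1(\R^2)$ and $\hat\kappa$ has no zero on a compact set, then there is $h\in L^1(\R^2)$ with $\hat h\hat\kappa=1$ on that set.

To obtain bounds which do not depend on the support of $w$, we localize with the window
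\[
\eta(t):=\Big(\frac{\sin(\pi t/2)}{\pi t/2}\Big)^2.
\]
It satisfies $0\le\eta\le\eta(0)=1$ and $\supp\hat\eta=[-\frac12,\frac12]$. For $0<a\le\frac14$, Poisson summation gives $\sum_{n\in\Z}\eta(an)=\int\eta(at)\,dt=2/a$. For causal $w$ define
\[
W(\xi):=\sum_xw_x\,\eta(ax_1)\eta(ax_2)\,e^{-2\pi ix\cdot\xi}.
\]
Then $|W|\le(2/a)^2$ everywhere.

\begin{lemma}\label{lem:window}
If $h\in L^1(\R^2)$ satisfies $\hat h\hat k\hat e_0=1$ on $\xi+[-\frac a2,\frac a2]^2$, then
\[
|W(\xi)|\le(2/a)^2\,\|h\|_1\|Kw\|_\infty.
\]
\end{lemma}

\begin{proof}
The function $G(y):=\eta(ay_1)\eta(ay_2)e^{-2\pi iy\cdot\xi}$ is a superposition, with an integrable weight, of the exponentials $e^{-2\pi iy\cdot\xi'}$ with $\xi'\in\xi+[-\frac a2,\frac a2]^2$. At each such $\xi'$ the Fourier transform of $h*Kw$ equals $\sum_xw_xe^{-2\pi ix\cdot\xi'}$. By Fubini's theorem $W(\xi)=\sum_xw_xG(x)=\int G\,(h*Kw)$. Since $\|G\|_1=(2/a)^2$, the claim follows.
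\end{proof}

\begin{theorem}\label{thm:holder}
For every kernel $k$ and every $0<\theta<|\Lambda|$ there is a constant $C$ such that
\[
|w_0|\le C\|Kw\|_\infty^{\theta}\qquad\text{for all causal }w.
\]
In particular $\tau_q(k)\ge\frac12(Cq)^{-1/\theta}>0$ for all $q\ge2$.
\end{theorem}

\begin{proof}
Choose a compact set $\Gamma\subset\{\hat k\hat e_0\ne0\}$ whose image in $\T^2$ has measure $\theta'\ge\theta$. Choose $a\le\frac14$ so small that $\hat k\hat e_0$ has no zero on $\Gamma+[-\frac a2,\frac a2]^2$, and let $h$ be given by Wiener's lemma for this set.

We may assume $w_0\ne0$. For fixed $\xi_1$, the function $W$ is a polynomial in $e^{-2\pi i\xi_2}$, because the rows $x_2<0$ vanish. Its constant term is a polynomial in $e^{-2\pi i\xi_1}$, whose own constant term is $w_0$. Applying Jensen's formula twice, and then Lemma~\ref{lem:window} on $\Gamma$, we find
\[
\log|w_0|\le\int_{\T^2}\log|W|\le\log(2/a)^2+\theta'\log\big(\|h\|_1\|Kw\|_\infty\big).
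\]
Since $\|Kw\|_\infty\le1$, we may replace the power $\theta'$ of $\|Kw\|_\infty$ by $\theta$.
\end{proof}

The constant in this proof grows as the band shrinks, which would cost a logarithm in Question 2. The next lemma avoids that loss. Let
\[
M_k(a):=\inf\big\{\|h\|_1:\ \hat h\hat k=1\text{ on }[-a,a]^2\big\}\in(0,\infty].
\]

\begin{lemma}\label{lem:uniform}
There is an absolute constant $C$ such that $\tau(k)\ge e^{-C/a^2}/M_k(a)$ for every kernel $k$ and all $0<a\le\frac14$.
\end{lemma}

\begin{proof}
Assume $M_k(a)<\infty$. Fix once and for all $h_0\in L^1$ with $\hat h_0\hat e_0=1$ on $[-\frac14,\frac14]^2$. Let $w$ be causal with $w_0=1$, and put $\e:=\|h_0\|_1M_k(a)\|Kw\|_\infty$. By Lemma~\ref{lem:window}, $|W|\le(2/a)^2\e$ on $[-\frac a2,\frac a2]^2$.

Fix $|\xi_1|\le a/2$ and define, for $n\ge0$,
\[
v_n:=\frac a2\,\eta(an)\sum_{m\in\Z}w_{(m,n)}\,\eta(am)\,e^{-2\pi im\xi_1}.
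\]
Then $|v_n|\le\eta(an)$, and $\sum_nv_ne^{-2\pi in\xi_2}=\frac a2W(\xi)$ has modulus at most $2\e/a$ for $|\xi_2|\le a/2$. Lemma~\ref{lem:arc} gives $|v_0|\le\e':=114\,\e^{a/(4\pi)}$. In other words,
\[
\Big|\sum_{m\ge0}w_{(m,0)}\,\eta(am)\,e^{-2\pi im\xi_1}\Big|\le\frac{2\e'}a\qquad\text{for }|\xi_1|\le\frac a2.
\]
A second application of Lemma~\ref{lem:arc} yields $1=|w_0|\le114^2\,\e^{a^2/(16\pi^2)}$. Solving for $\|Kw\|_\infty$ proves the lemma.
\end{proof}

\section{$P^+$ and 2D bar codes}

By duality, the bound \eqref{eq:tau} is certified by a single local linear filter.

\begin{lemma}\label{lem:filter}
Let $q\ge2$ and $0\le\delta<\tau_q(k)$. For all sufficiently large $p$ and $R$ there is a real function $h$, supported in $[-R,R]^2$ and constant on the squares $(j+[0,1)^2)/p$, such that $\|h\|_1\le1$ and the numbers $g_y:=\int h\,Ke_y$ satisfy
\begin{equation}\label{eq:margin}
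\frac{g_0}{q-1}-\sum_{y\succ0}|g_y|>2\delta.
\end{equation}
\end{lemma}

\begin{proof}
The functions $Kw$, with $w$ as in \eqref{eq:tau}, form a convex subset of $C_0(\R^2)$ which misses the open ball of radius $2\tau_q(k)$. By the Hahn--Banach and Riesz theorems there is a signed measure $\mu$ of total variation $1$ with $\int Kw\,d\mu\ge2\tau_q(k)$ for all these $w$. Put $g_y=\int Ke_y\,d\mu$. Choosing $w_y=-\operatorname{sign}g_y$ on larger and larger finite sets of $y\succ0$ shows that the left hand side of \eqref{eq:margin} is at least $2\tau_q(k)$.

It remains to replace $\mu$ by a step function. For any $\kappa\in L^1$ and any finite measure $\nu$,
\[
\sum_y\Big|\int\kappa*e_y\,d\nu\Big|\le\|\kappa\|_1\|\nu\|.
\]
Hence replacing $\mu$ by $\mu*\rho$, with $\rho$ an even mollifier, changes $g$ by at most $\|k*\rho-k\|_1$ in $\ell^1$, which is as small as we please. Now average $\mu*\rho$ over the squares of side $1/p$ and restrict it to $[-R,R]^2$. This does not increase the $L^1$ norm. The result converges to $\mu*\rho$ in $L^1$ as $p,R\to\infty$, so the corresponding $g$ converges in $\ell^1$.
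\end{proof}

For any bounded array $w$ and any $x\in\Z^2$, translation invariance gives
\begin{equation}\label{eq:test}
\int h(\cdot-x)\,Kw=\sum_yg_y\,w_{x+y}.
\end{equation}
If $x\in Q_N$, then $h(\cdot-x)$ is a combination of characteristic functions of pixels. Its integral against any function is therefore bounded by the largest modulus of a pixel average of that function.

\begin{theorem}\label{thm:main}
Let $k$ be any kernel. Then $\tau(k)>0$. If $0\le\delta<\tau(k)$, there is $p_0=p_0(k,\delta)$ such that the following holds for all $p,R\ge p_0$. For every $N$, every $z\in\B_N$, and every signal $f$ of $z$ with noise level $\delta$,
\[
P^+=\{z\}.
\]
\end{theorem}

\begin{proof}
The positivity of $\tau(k)$ is part of Theorem~\ref{thm:holder}. Take $h$ from Lemma~\ref{lem:filter} with $q=2$. Clearly $z\in P^+$.

Suppose that $v\in P$ agrees with $z$ at all modules preceding some $x\in Q_N$. All pixel averages of $K(v-z)$ are at most $2\delta$ in modulus, so \eqref{eq:test} and \eqref{eq:margin} give
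\begin{equation}\label{eq:step}
g_0|v_x-z_x|\le2\delta+\sum_{y\succ0}|g_y|<\frac{g_0}{q-1}.
\end{equation}
Thus $|v_x-z_x|<1$.

Now let $u\in P^+$, and suppose that $x$ is the first module with $u_x\ne z_x$. By the definition of $P^+$, $u$ is a convex combination, with positive weights, of images $v\in P$ with $v_x\in\{0,1\}$. For $y\prec x$ the value $u_y=z_y$ is an endpoint of $[0,1]$, and therefore $v_y=z_y$ for each of these $v$. By \eqref{eq:step} each of them has $v_x=z_x$. Hence $u_x=z_x$, a contradiction.
\end{proof}

In particular $z$ is the unique minimizer of $\TV$ over $P^+$. The total variation is no longer needed to select it.

\begin{remark}\label{rem:mismatch}
The kernel need only be known approximately, a situation also raised in \cite{CGO}. If $f=\tilde k*z+\nu$ with $\|\tilde k-k\|_1+\|\nu\|_\infty\le\delta$, then $f$ has noise level $\delta$ and the theorem applies. Unbounded noise is covered at the cost of a logarithm. If the pixel averages of $f-Kz$ are centered Gaussians with standard deviation at most $\delta/(3\sqrt{\log N})$, then $f$ has noise level $\delta$ with probability tending to $1$.
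\end{remark}

\begin{remark}\label{rem:graylp}
The theorem extends to $z\in\B_{N,q}$ and $\delta<\tau_q(k)$. Write $u_x=\sum_{j=0}^{q-1}\frac j{q-1}t_{x,j}$ with $t_{x,j}\ge0$ and $\sum_jt_{x,j}=1$, and lift each variable $t_{x,j}$. Consider the first module $x$ at which a feasible $t$ gives positive weight to a wrong level $j$. The decomposition for $t_{x,j}$ then contains a point with $t_{x,j}=1$ whose earlier variables are all correct. This contradicts \eqref{eq:step}.
\end{remark}

\section{Noise thresholds}

To bound $\tau^*$ from above we count signals. For $\phi\in\ell^1(\Z^2)$ we write $\phi*u$ for the discrete convolution and $\hat\phi$ for the Fourier series on $\T^2$.

\begin{lemma}\label{lem:count}
Let $\phi\in\ell^1(\Z^2)$ be real, let $\gamma>|\supp\hat\phi|$, and let $\e>0$. For all large $N$ the cube $[0,1]^{Q_N}$ can be partitioned into at most $(1+8\|\phi\|_1/\e)^{\gamma N^2}$ classes such that $\|\phi*(u-u')\|_\infty\le\e$ whenever $u$ and $u'$ are in the same class.
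\end{lemma}

\begin{proof}
Choose an integer $r$ with $\sum_{|y|_\infty>r}|\phi_y|\le\e/2$, and put $L:=N+2r$. Let $Tu$ be the $L$-periodization of $\phi*u$. Then $\|Tu\|_\infty\le\|\phi\|_1$, and the frequencies of $Tu$ lie in $\supp\hat\phi\cap(L^{-1}\Z^2/\Z^2)$. Since $\supp\hat\phi$ is closed, there are at most $\gamma N^2$ such frequencies for large $N$. So the $Tu$ lie in a real vector space of dimension $d\le\gamma N^2$. By comparison of volumes, a maximal $\e/4$-separated family among them has at most $(1+8\|\phi\|_1/\e)^d$ members. Assigning each $Tu$ to a nearest member gives classes within which $\|T(u-u')\|_\infty\le\e/2$.

Let $w=u-u'$, so that $|w_x|\le1$. On the period box $\{-r,\dots,N-1+r\}^2$ we have $|Tw-\phi*w|\le\e/2$, because the other translates of $Q_N$ are disjoint and at distance greater than $r$. Outside this box, $|\phi*w|\le\e/2$.
\end{proof}

Let
\[
E_k(a):=\inf\big\{\|k-k'\|_1:\ k'\in L^1(\R^2),\ \supp\hat k'\subset[-a,a]^2\big\}\le1.
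\]
We also fix a real Schwartz function $\psi$ with $\hat\psi=1$ on $[-1,1]^2$ and $\supp\hat\psi\subset[-2,2]^2$.

\begin{theorem}\label{thm:twosided}
There are absolute constants $a_0,c,C>0$ such that for every kernel $k$ and all $0<a\le a_0$,
\[
\frac{e^{-C/a^2}}{M_k(a)}\le\tau(k)\le\tau^*(k)\le\frac{\bar\delta}2,\qquad\text{where }\bar\delta:=2e^{-c/a^2}+E_k(a).
\]
Moreover, let $N$ be large and let $D$ be any map from signals to $\B_N$. For all but a fraction $e^{-N^2/100}$ of the codes $z\in\B_N$ there is an $f$ with $\|f-Kz\|_\infty\le\bar\delta$ such that $D(f)$ is wrong on more than $40\%$ of the modules.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:uniform}. Let $a\le\frac18$ and $\phi_x:=a^2\psi(ax)$. By Poisson summation $\hat\phi=1$ on $[-a,a]^2$ and $|\supp\hat\phi|\le16a^2$. Also $\|\phi\|_1\le A$ for an absolute constant $A$. Apply Lemma~\ref{lem:count} with $\gamma=17a^2$ and $\e=e^{-c/a^2}$, where $c=1/3400$. The logarithm of the number of classes is at most
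\[
17a^2N^2\big(\log(1+8A)+c/a^2\big)\le N^2/100,
\]
provided $a_0$ is small enough.

Let $w$ be the difference of two images in the same class. If $\supp\hat k'\subset[-a,a]^2$, then $k'*w=k'*(\phi*w)$, where the array $\phi*w$ is viewed as a function. Hence
\[
\|Kw\|_\infty\le\|k'\|_1\,\e+\|k-k'\|_1\le(1+\|k-k'\|_1)\,\e+\|k-k'\|_1.
\]
Taking the infimum over $k'$ gives $\|Kw\|_\infty\le\bar\delta$. There are fewer classes than bar codes, so $2\tau^*(k)\le\bar\delta$.

Choose a representative $z'$ in each class, and give every bar code $z$ in that class the signal $f=Kz'$. Then $D(f)$ takes at most $e^{N^2/100}$ values. By Hoeffding's inequality, each value lies within $0.4N^2$ modules of at most a fraction $e^{-N^2/50}$ of all bar codes.
\end{proof}

\begin{corol}\label{cor:kernels}
The following hold for all sufficiently large $\sigma$, with constants $c,C>0$ depending only on $k$.
\begin{enumerate}
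\item For every kernel, $\tau(k_\sigma)\ge e^{-C\sigma^2}$. If $\hat k$ has compact support, then $\tau^*(k_\sigma)\le e^{-c\sigma^2}$.
\item If $k(y)=(2\pi)^{-1}e^{-|y|^2/2}$, then $e^{-C\sigma}\le\tau(k_\sigma)\le\tau^*(k_\sigma)\le e^{-c\sigma}$.
\item If $k(y)=(1-|y_1|)_+(1-|y_2|)_+$, then $\frac18\sigma^{-4}\le\tau(k_\sigma)\le\tau^*(k_\sigma)\le2\sigma^{-4}$.
\end{enumerate}
In the first two cases the last assertion of Theorem~\ref{thm:twosided} holds at the noise level given by the upper bound.
\end{corol}

\begin{proof}
By scaling, $M_{k_\sigma}(a)=M_k(\sigma a)$ and $E_{k_\sigma}(a)=E_k(\sigma a)$.

For part 1, Wiener's lemma gives $M_k(t_0)<\infty$ for some $t_0>0$, and we take $a=t_0/\sigma$ in Theorem~\ref{thm:twosided}. If $\hat k$ has compact support, then $E_k(t_1)=0$ for some $t_1$, and we take $a=t_1/\sigma$.

For part 2 we use the inequality $\|h\|_1\le C\|\hat h\|_{H^2(\R^2)}$. Applied to $\hat\psi(\xi/t)e^{2\pi^2|\xi|^2}$ and to $(1-\hat\psi(2\xi/t))e^{-2\pi^2|\xi|^2}$, it gives $M_k(t)\le e^{Ct^2}$ and $E_k(t)\le Ce^{-ct^2}$ for $t\ge1$. Take $a=\sigma^{-1/2}$.

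For part 3, let $w$ be causal with $w_0=1$ and let $\sigma\ge1$. Only modules with $x_1\le0$ and $x_2\le0$ contribute to $k_\sigma*w$ at the point $(1-\sigma,1-\sigma)$, and all of these except $0$ precede $0$. The value there is thus
\[
\Big(\int_0^1\frac{1-t}{\sigma^2}\,dt\Big)^2=\frac1{4\sigma^4}.
\]
For the upper bound let $b$ be the step function with values $1,-1,-1,1$ on four consecutive unit intervals. Then $b=\beta''$ for a compactly supported $\beta$ with $0\le\beta\le1$. The second derivative of the 1D hat of radius $\sigma$ consists of point masses $\sigma^{-2},-2\sigma^{-2},\sigma^{-2}$. So the convolution of this hat with $b$ is at most $2\sigma^{-2}$ in modulus. The product $b(y_1)b(y_2)$ is a difference of two bar codes, and its blurred version is at most $4\sigma^{-4}$ in modulus.
\end{proof}

For bar codes we have determined the exponent only up to a constant factor. For many gray levels we can determine it exactly.

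\begin{theorem}\label{thm:gray}
Let $k$ be a kernel whose pass band satisfies $|\partial\Lambda|=0$. Then
\[
\lim_{q\to\infty}\frac{\log(1/\tau_q(k))}{\log q}=\lim_{q\to\infty}\frac{\log(1/\tau^*_q(k))}{\log q}=\frac1{|\Lambda|}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:holder}, $\tau_q^*\ge\tau_q\ge c_\theta\,q^{-1/\theta}$ for every $\theta<|\Lambda|$.

Let $\gamma>|\Lambda|=|\overline\Lambda|$. The set $\Lambda$ is symmetric, so there is a real $\phi\in\ell^1(\Z^2)$ with $\hat\phi=1$ on $\overline\Lambda$ and $|\supp\hat\phi|<\gamma$. For finitely supported $w$ we have $Kw=K(\phi*w)$, and hence $\|Kw\|_\infty\le\|\phi*w\|_\infty$. Put $\e=C_\gamma q^{-1/\gamma}$, with $C_\gamma$ so large that $(1+8\|\phi\|_1/\e)^\gamma<q$ for all $q\ge2$. For large $N$, Lemma~\ref{lem:count} gives fewer than $q^{N^2}$ classes, so two images in $\B_{N,q}$ share a class. Therefore $2\tau_q^*\le C_\gamma q^{-1/\gamma}$.
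\end{proof}

Thus, to leading order, the bits of precision in the signal times the area of the pass band must equal the bits per module. The lifted program of Remark~\ref{rem:graylp} attains this limit for all images at once.

\section{Minimizers of $\overline{F_3}$}\label{sec:L1}

We return to the functional of \cite{CGO} and allow arbitrary noise in $L^1$, including outliers. A wrong decision at one module can now affect later ones. We show that for most bar codes its effect is limited, because there are few error patterns with a small signal.

\begin{theorem}\label{thm:L1}
For every kernel $k$ there is $c>0$ such that, for every $N$, all but a fraction $N^{-2}$ of the codes $z\in\B_N$ have the following property. For all $f\in L^1(\R^2)$ and $\lambda>0$, every minimizer $u$ of $\overline{F_3}$ satisfies
\[
\|u-z\|_1\le\frac\lambda2\,\|f-Kz\|_1+36N^2e^{-c\lambda}.
\]
\end{theorem}

\begin{proof}
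Take $h$ from Lemma~\ref{lem:filter} with $q=3$ and $\delta=\tau_3(k)/2$, so that
\begin{equation}\label{eq:margin3}
g_0-2\sum_{y\succ0}|g_y|>4\delta>0.
\end{equation}
Put $n:=N^2$. For $w\in\{-1,0,1\}^{Q_N}$ let
\[
X(w):=\Big\{x\in Q_N:\ \Big|\int h(\cdot-x)\,Kw\Big|>2\delta\Big\},\qquad m(w):=|X(w)|.
\]
Since $h$ is bounded and has compact support, $m(w)\le A\|Kw\|_1$ with $A$ depending only on $k$.

We claim that $w$ is determined by $X(w)$ and the values of $w$ on $X(w)$. Suppose that $w\ne w'$ have the same data, and let $x$ be the first module where they differ. Then $x\notin X(w)=X(w')$, so $|\int h(\cdot-x)K(w-w')|\le4\delta$. But $|w-w'|\le2$ everywhere, so by \eqref{eq:test} and \eqref{eq:margin3} this quantity exceeds $4\delta$. This proves the claim. Consequently $m(w)\ge1$ for $w\ne0$, and at most $\binom nm3^m\le(3en/m)^m$ arrays have $m(w)=m\ge1$.

Call $w\ne0$ \emph{heavy} if $2^{\|w\|_1}>n(6en/m)^m$, where $m=m(w)$. For fixed $w$, the fraction of $z$ with $z+w\in\B_N$ is $2^{-\|w\|_1}$. So the fraction of $z$ for which $z+w\in\B_N$ for some heavy $w$ is at most $n^{-1}\sum_{m\ge1}2^{-m}=n^{-1}$.

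Let $z$ be any other bar code, let $u\in\B_N$, and assume $w:=u-z\ne0$. The function $m\log(6en/m)$ increases on $[1,n]$, so it is at least $\log n$. For every $\ell>0$ it is at most $m\ell+6ne^{-\ell}$, as one sees by maximizing over $m$. Since $w$ is not heavy,
\[
\|w\|_1\le\log_2n+m\log_2\frac{6en}m\le3m\log\frac{6en}m\le3A\ell\,\|Kw\|_1+18ne^{-\ell}.
\]
With $c:=1/(24A)$ and $\ell=c\lambda$ this reads
\begin{equation}\label{eq:L1}
\|w\|_1\le\frac\lambda8\|Kw\|_1+18ne^{-c\lambda}.
\end{equation}
If $u$ is a minimizer, then $F_3(u)\le F_3(z)$. Together with $\TV(z)-\TV(u)\le\TV(w)\le4\|w\|_1$ this gives
\[
\lambda\|Kw\|_1\le2\lambda\|f-Kz\|_1+4\|w\|_1.
\]
Inserting this in \eqref{eq:L1} and absorbing the term $\frac12\|w\|_1$ completes the proof.
\end{proof}

\begin{corol}
For the bar codes of Theorem~\ref{thm:L1}, $\overline{F_3}$ is faithful as soon as $\lambda>c^{-1}\log(36N^2)$. If $\|f-Kz\|_1\le\e N^2$ with $0<\e\le\frac12$, and $\lambda=c^{-1}\log(1/\e)$, then every minimizer is wrong on at most a fraction $C\e\log(1/\e)$ of the modules, where $C$ depends only on $k$.
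\end{corol}

\begin{proof}
Both claims follow from Theorem~\ref{thm:L1}, since $\|u-z\|_1$ is the number of wrong modules.
\end{proof}

\section{Implementation}\label{sec:impl}

We first write $P^+$ as a linear program. Let $P=\{u:Au\le b\}$, where the system includes the bounds $0\le u\le1$ and has $O(N^2)$ rows for fixed $p$ and $R$. For each $x\in Q_N$ introduce a new array $v^x$ on $Q_N$, which stands for the product $u_xu$, and impose
\begin{equation}\label{eq:LP}
Av^x\le u_x\,b,\qquad A(u-v^x)\le(1-u_x)\,b,\qquad v^x_x=u_x.
\end{equation}
These conditions force $0\le u_x\le1$. If $0<u_x<1$, they say that $v^x/u_x$ and $(u-v^x)/(1-u_x)$ are points of $P$ whose values at $x$ are $1$ and $0$, and $u$ is a convex combination of these two points. If $u_x\in\{0,1\}$, they reduce to $v^x=u_xu$ and $u\in P$. Hence $P^+$ is the projection of \eqref{eq:LP} onto the variable $u$. The program has $O(N^4)$ variables and constraints, and the filter $h$ does not appear in it.

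If $h$ has been computed in advance, there is a faster method.

\begin{theorem}\label{thm:seq}
Let $q\ge2$ and $0\le\delta<\tau_q(k)$, and let $p$, $R$ and $h$ be as in Lemma~\ref{lem:filter}. Every $z\in\B_{N,q}$ can be computed from the pixel averages of any of its signals with noise level $\delta$ in $CN^2$ arithmetic operations, where $C$ does not depend on $N$.
\end{theorem}

\begin{proof}
Since $g\in\ell^1$, there is a finite set $S$ of modules preceding $0$ such that, with $S':=\Z^2\setminus(S\cup\{0\})$,
\[
\frac{g_0}{q-1}-\sum_{y\in S'}|g_y|>2\delta.
\]
Set $u=0$ outside $Q_N$ and visit the modules of $Q_N$ in order. At $x$ compute
\[
r_x:=\int h(\cdot-x)f-\sum_{y\in S}g_y\,u_{x+y}-\frac12\sum_{y\in S'}g_y,
\]
and let $u_x$ be the gray level nearest to $r_x/g_0$. The last sum is a fixed constant, so each step takes a bounded number of operations. If the earlier decisions are correct, then \eqref{eq:test} and $|z_y-\frac12|\le\frac12$ give
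\[
|r_x-g_0z_x|\le\delta+\frac12\sum_{y\in S'}|g_y|<\frac{g_0}{2(q-1)}.
\]
Hence $u_x=z_x$.
\end{proof}

\section{Discussion}

On a known grid, the binary constraint can be built into deblurring by a linear program, and the result is exact for every kernel at a noise level independent of the size of the code. For band-limited, Gaussian and hat kernels the number of digits of precision that this requires is optimal up to a constant factor. The proofs use the white background, which starts the induction, and the signal in a margin of fixed width around the code. We have made no attempt to optimize constants and report no numerical experiments.

Several problems remain open.
\begin{itemize}
\item \textbf{The constant in the exponent.} For two gray levels we do not know whether $\log\tau(k_\sigma)/\log\tau^*(k_\sigma)$ tends to $1$, nor the leading constant of either logarithm for Gaussian blur.
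\item \textbf{Conditioning.} Theorem~\ref{thm:main} concerns exact solutions of \eqref{eq:LP}. We have no bound, uniform in $N$, for points which violate these constraints slightly. It would be useful to have a compact convex program with the $L^1$ stability of Theorem~\ref{thm:L1}.
\item \textbf{Unknown grids and kernels.} Remark~\ref{rem:mismatch} needs the kernel to within the noise threshold, and we assume the grid throughout. It is natural to ask whether both can be found from the signal at a comparable noise level.
\end{itemize}

\appendix

\section{Polynomials which are small on an arc}

The following estimate is a variant of those in \cite{BE}. What matters is that the constant in front does not depend on $a$.

\begin{lemma}\label{lem:arc}
Let $0<a\le\frac14$ and $\e>0$. Let $V(\zeta)=\sum_{n\ge0}v_n\zeta^n$ be a complex polynomial with $|v_n|\le1$ and $\sum_n|v_n|\le2/a$. If $|V|\le2\e/a$ on the arc $I:=\{e^{i\vartheta}:|\vartheta|\le\pi a\}$, then
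\[
|v_0|\le114\,\e^{a/(4\pi)}.
\]
\end{lemma}

\begin{proof}
We may assume $\e\le1$ and $v_0\ne0$. Consider the circle $\zeta(t):=\frac14+\frac34e^{it}$, $|t|\le\pi$, which surrounds $0$ and touches the unit circle at $1$. On it we have $1-|\zeta(t)|^2=\frac34\sin^2(t/2)$. For $t\ne0$ this gives
\[
|V(\zeta(t))|\le\frac1{1-|\zeta(t)|}\le J(t):=\frac8{3\sin^2(t/2)}.
\]

Let $0<|t|\le a$. Then $|\zeta(t)-1|\le\frac34a$, while the points of the unit circle outside $I$ are at distance at least $2\sin(\pi a/2)\ge2a$ from $1$. The Poisson kernel of the unit disc at $\zeta(t)$ is therefore at most $\frac3{16}a^2/(\frac54a)^2<\frac12$ outside $I$. So $I$ has harmonic measure at least $\frac12$ at $\zeta(t)$. Since $\log|V|$ is subharmonic and $|V|\le2/a$ on the unit circle,
\[
\log|V(\zeta(t))|\le\log(2/a)+\tfrac12\log\e\le\log J(t)+\tfrac12\log\e.
\]

The Poisson kernel of the smaller disc at the point $0$, relative to $dt/2\pi$, takes values in $[\frac12,2]$. Moreover $\log J>0$, and its mean over $[-\pi,\pi]$ is $\log(32/3)$. Using subharmonicity once more,
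\[
\log|v_0|\le2\log\frac{32}3+\frac{2a}{2\pi}\cdot\frac12\cdot\frac12\log\e .
\]
As $(32/3)^2<114$, the lemma follows.
\end{proof}

\end{document}
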